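# Risk-Sensitive Stackelberg Differential Games with a Common Observation: Rare Threats and a Threshold for the Mean-Variance Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the open-loop Stackelberg differential game with linear Gaussian state dynamics and exponential-quadratic costs. Both players see the same observation, which may contain Poisson noise. We impose rank or controllability conditions on the two control channels, and allow running state costs when the state is fully observed. The leader can steer a risk-averse follower by committing to large actions of very small probability. If she is risk-neutral, her value equals the value of controlling both inputs herself, for every risk aversion $\theta_1>0$ at which the follower's Riccati equation is solvable. If both risk aversions tend to zero and $\theta_1/\theta_2\to\kappa$, then, for all but countably many $\kappa$, her value converges to that of a risk-neutral game in which she dictates the follower's control until an explicit time $\tau(\kappa)$. Below a threshold $\kappa^*$ this time is zero, and the value has a first-order expansion of mean-variance type. Above $\kappa^*$, unless a Lagrange multiplier vanishes, the expansion fails at order zero and affine strategies are suboptimal by a fixed amount.

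## 1 Introduction

In a Stackelberg game the leader commits to a strategy and the follower then optimizes against it. For linear-quadratic stochastic systems, Yong [24] reduced the leader's problem to the control of a forward-backward equation and solved it by Riccati equations; see also [3]. Partially observed versions are treated in [12, 18], the former using the orthogonal decomposition of Sun and Xiong [21]. These works use risk-neutral criteria.

The classical way to introduce risk aversion is to exponentiate the quadratic cost. For one controller, the optimal law remains linear and tends to the risk-neutral law as the risk parameter tends to zero [4, 8, 20, 22]. Risk-sensitive Nash and zero-sum games are studied in [2, 17], and a maximum principle for risk-sensitive forward-backward systems is given in [13].

Recently, Lin and Shi [14] considered a partially observed Stackelberg game with mean-variance criteria. Their Remark 2.1 motivates these criteria by the expansion
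$$\theta^{-1}\log\mathbb E e^{\theta\zeta}=\mathbb E\zeta+\tfrac\theta2\operatorname{Var}\zeta+o(\theta).$$
It also writes down the game with exponential-quadratic costs and sets it aside as difficult. Two questions arise. What can the leader achieve in that game? Does the expansion survive her optimization?

The answers come from a mechanism that has no counterpart for one controller. Suppose the leader announces that, with probability $\varepsilon$, she will use a control of size $M$. This contributes roughly $\varepsilon e^{\theta_iM^2c_i}$ to the criterion of player $i$. If $\theta_1c_1>\theta_2c_2$, the event can dominate the follower's criterion while being negligible in hers.

Related ideas are known in economics. Mirrlees [16] approaches the first best by rare severe penalties, which are triggered by a signal of the agent's action. Here the leader's control does not react to the follower at all. Random contracts are studied in [1], and [15] uses differences in risk tolerance to approach the first best in screening. Woodford [23] and Karantounias [10] consider policy makers who face distorted or worst-case beliefs. Sinha [19] studies finite Stackelberg games with convex risk measures. To our knowledge, none of the results below appears in this literature.

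Let $V(\theta_1,\theta_2)$ be the leader's value, where index 1 refers to the follower. Let $V_\tau$ be her risk-neutral value when she may dictate the follower's control on $[0,\tau]$. Under Assumptions 1 and 2 below, for players with a common observation, we prove the following.

(1) If the follower's Riccati equation is solvable at $\theta_1>0$, then $V(\theta_1,0)$ equals the team value $V_T$ (Theorem 4.1).

(2) If $\theta_1,\theta_2\downarrow0$ and $\theta_1/\theta_2\to\kappa$, then $V(\theta_1,\theta_2)\to V_{\tau(\kappa)}$ for all but countably many $\kappa$ (Theorem 4.2). The time $\tau(\kappa)$ comes from a deterministic eigenvalue problem.

(3) If the ratio stays a fixed distance below the threshold $\kappa^*$, the value has a first-order mean-variance expansion (Theorem 4.3).

(4) The best value over affine strategies tends to $V_0$ for every ratio. Above $\kappa^*$ this exceeds the true limit, unless the leader's multiplier vanishes on $[0,\tau(\kappa)]$ (Proposition 4.3).

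(5) For the cost functionals written in [14], and a controllable follower, $\kappa^*$, $\tau(\kappa)$ and $V_\tau$ are given in closed form. With a risk-neutral leader, that game has no equilibrium except in a trivial case (Corollary 4.1).

Section 2 formulates the game. Sections 3 and 4 treat the follower and the leader. Section 5 records what remains open, and the Appendix contains a purification lemma.

## 2 Problem formulation

Fix $T>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the pathwise norm and inner product of $L^2(0,T)$. Let $W_1,W_2$ be independent standard Brownian motions, with $\dim W_1\ge1$. Let $\Xi$ be a compensated Poisson integral with a deterministic square-integrable integrand, independent of $W_1,W_2$ and possibly zero. The state $X\in\mathbb R^n$ and the observation $Y$ satisfy
$$
\begin{aligned}
dX&=(AX+B_1u_1+B_2u_2)\,dt+\sigma_1dW_1+\sigma_2dW_2,& X(0)&=x_0,\\
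dY&=HX\,dt+dW_1+d\Xi,& Y(0)&=0 .
\end{aligned}\tag{2.1}
$$
Both players use the augmented filtration $\mathbb G=(\mathcal G_t)$ generated by the output of (2.1) with $u_1=u_2=0$. This is the observation with the known effect of the controls subtracted. Let $\mathcal U_i$ be the space of $\mathbb G$-progressive controls with $\mathbb E\|u_i\|^2<\infty$. For $z=(u_1,u_2)\in\mathcal U:=\mathcal U_1\times\mathcal U_2$, set
$$
\mathcal C_i(z)=\frac12\int_0^T\big(X^\top Q_iX+u_1^\top R_{i1}u_1+u_2^\top R_{i2}u_2\big)dt+\frac12X(T)^\top G_iX(T),\tag{2.2}
$$
$$
J_i(z)=\theta_i^{-1}\log\mathbb E e^{\theta_i\mathcal C_i(z)}\quad(\theta_i>0),\qquad J_i(z)=\mathbb E\,\mathcal C_i(z)\quad(\theta_i=0).
$$

**Assumption 1.**

(1) All coefficients are deterministic, measurable and bounded.

(2) The weights are symmetric, $Q_i,R_{ij}\ge0$, $G_i>0$, and $R_{11},R_{22}$ are uniformly positive definite.

(3) Either $Q_1=Q_2=0$, or $\sigma_2=0$.

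**Assumption 2.**

(1) $B_1(t)$ has full column rank for a.e. $t$.

(2) Either $B_2(t)$ has rank $n$ for a.e. $t$, or $Q_1=0$ and $(A,B_2)$ is controllable on every interval $[t,T]$, $t<T$.

Both assumptions are in force throughout. A control $u_2\in\mathcal U_2$ is *admissible* if $J_1(\cdot,u_2)$ is finite somewhere. The follower's problem is then strictly convex after exponentiation, coercive and lower semicontinuous, so it has a unique minimizer $\bar u_1[u_2]$. The leader's value is
$$V(\theta_1,\theta_2)=\inf\{J_2(\bar u_1[u_2],u_2):u_2\text{ admissible}\}.$$
A *Stackelberg equilibrium* is a pair attaining a finite value of this infimum.

**Remark 2.1.** Poisson jumps in the state would make the game degenerate when $\theta_1,\theta_2>0$. The uncontrolled state satisfies $|X^0(T)|^2\le C(\mathcal C_1+\mathcal C_2)$ for every $z$. If $J_1$ and $J_2$ were both finite, Hölder's inequality would give $\mathbb Ee^{a|X^0(T)|^2}<\infty$ for some $a>0$. This is impossible for an infinitely divisible law with nonzero Lévy measure [25, Theorem 26.1].

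The jump part of the observation can be read from its path and is independent of the state noise. Hence the Kalman–Bucy theorem applies to $x(t)=\mathbb E[X(t)|\mathcal G_t]$ and gives
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+\sigma\,dW,\qquad x(0)=x_0,\qquad \sigma=\Sigma H^\top+\sigma_1 .\tag{2.3}$$
Here $W$ is the innovation, a $\mathbb G$-Brownian motion, and $\Sigma$ is the deterministic error covariance. The error $\xi=X(T)-x(T)$ has law $N(0,\Sigma(T))$, does not depend on $z$, and is independent of $\mathcal G_T$. If $\sigma_2=0$ then $\Sigma\equiv0$. So in (2.2) we may replace $X$ by $x$ in the integral, and $X(T)$ by $x(T)+\xi$.

Let $\mathcal C_i^t$ be (2.2) with the integral restricted to $[t,T]$. Let $c_i(z)$ be the value of (2.2) when $x_0$, $\sigma$ and $\xi$ are set to zero. With $\Phi$ the transition matrix of $A$, put
$$\lambda(t)=\Phi(T,t)^\top G_1(x(T)+\xi)+\int_t^T\Phi(s,t)^\top Q_1x\,ds,\qquad g=R_{11}u_1+B_1^\top\lambda .$$
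Then, pathwise,
$$\mathcal C_1(u_1+h,u_2)=\mathcal C_1(z)+\langle g,h\rangle+c_1(h,0),\qquad |\lambda(t)|^2+\int_t^T|g|^2ds\le C\,\mathcal C_1^t .\tag{2.4}$$
For a probability $\mathbb Q\sim\mathbb P$, call $\mathbb E^{\mathbb Q}[g(t)|\mathcal G_t]$ the *$\mathbb Q$-residual* of $z$. We write $r(z)$ for the $\mathbb P$-residual. The form $\mathbb E^{\mathbb Q}c_1(h,0)$ is bounded and coercive, so the Lax–Milgram lemma gives:

**(C)** The $\mathbb Q$-residual on $[\tau,T]$ can be removed by a unique change of $u_1$ on $[\tau,T]$. The $L^2(\mathbb Q)$ norm of the change is at most $C$ times that of the residual, with $C$ independent of $\mathbb Q$ and $\tau$.

Define the risk-neutral value with dictation until $\tau$ by
$$\mathcal A_\tau=\{z\in\mathcal U:r(z)=0\text{ on }[\tau,T]\},\qquad V_\tau=\inf_{z\in\mathcal A_\tau}\mathbb E\,\mathcal C_2(z).$$
Thus $V_0=V(0,0)$, and $V_T$ is the team value. The map $\tau\mapsto V_\tau$ is nonincreasing, and it is left-continuous by (C). Jensen's inequality gives $V(\theta_1,\theta_2)\ge V_T$.

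For a deterministic $v\in L^2(t,T)$, let $u^t[v]$ minimize $c_1(\cdot,v)$ over $L^2(t,T)$. Set
$$k(t)=\inf_v\frac{c_2(u^t[v],v)}{c_1(u^t[v],v)},\qquad \kappa^*=\inf_{t<T}k(t),\qquad \tau(\kappa)=\sup\{t<T:k(t)<\kappa\}.\tag{2.5}$$
The first infimum is over $v$ with positive denominator, and $\sup\emptyset=0$. Thus $k(t)$ is the least ratio of the leader's cost to the follower's cost for a surprise announced at time $t$.

## 3 The follower's problem

In this section $\theta=\theta_1$. Put
$$m(t)=\Big(W(t),\int_0^t\sigma\,dW\Big),\qquad w_t=\sup_{s\le t}|m(s)|,\qquad \bar w_t=\sup_{t\le s\le T}|m(s)-m(t)|+|\xi|,$$
and $\bar w=\bar w_0$. The variable $\bar w_t\le2\bar w$ is independent of $\mathcal G_t$. By Fernique's theorem, $\mathbb Ee^{a\bar w^2}<\infty$ for some $a>0$.

Let $\mathcal H(\mathbb Q)$ denote relative entropy with respect to $\mathbb P$. We use the standard inequality
$$\mathbb E^{\mathbb Q}F\le\mathcal H(\mathbb Q)+\log\mathbb Ee^F\tag{3.1}$$
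and its conditional form. In particular, $\mathbb E^{\mathbb Q}\bar w_t^2\le C(1+\mathcal H(\mathbb Q))$.

**Lemma 3.1.** *Let $\theta>0$, $z\in\mathcal U$ and $Z=e^{\theta\mathcal C_1(z)}$, with $\mathbb E[Z(1+\mathcal C_1(z))]<\infty$. Let $\rho$ be the residual of $z$ under $d\mathbb Q=Z\,d\mathbb P/\mathbb EZ$. Then*
$$\mathbb E\|\bar u_1[u_2]-u_1\|^2\le C\,\mathbb E\big[Z\|\rho\|^2\big].$$

*Proof.* Let $h=\bar u_1[u_2]-u_1$. Optimality gives $\mathbb E^{\mathbb Q}\exp\{\theta(\mathcal C_1(u_1+h,u_2)-\mathcal C_1(z))\}\le1$. By Jensen's inequality, $\mathbb E^{\mathbb Q}\mathcal C_1(u_1+h,u_2)\le\mathbb E^{\mathbb Q}\mathcal C_1(z)<\infty$. Hence $h\in L^2(\mathbb Q)$, and (2.4) gives $\mathbb E^{\mathbb Q}[\langle\rho,h\rangle+c_1(h,0)]\le0$. Thus $\mathbb E^{\mathbb Q}\|h\|^2\le C\mathbb E^{\mathbb Q}\|\rho\|^2$. Multiply by $\mathbb EZ$ and use $Z\ge1$. ∎

For a general $u_2$, the follower's optimum may lie on the boundary of the set where his cost is finite. We therefore cannot assume a first-order condition, and we truncate instead.

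**Lemma 3.2.** *Let $\theta>0$. Fix $u_2$ and the restriction of $u_1$ to $[0,\tau]$, where $0\le\tau<T$. Suppose $J_1$ has a finite minimum over the remaining part of $u_1$, attained at $\bar z=(\bar u_1,u_2)$. Then there are pairs $z^N=(u_1^N,u_2)$ with the same restriction such that, for $Z_N=\exp\{\theta(\mathcal C_1(z^N)\wedge N)\}$,*
$$\mathbb E[Z_Ng(z^N)(t)\,|\,\mathcal G_t]=0\ \text{ on }[\tau,T],\qquad \mathbb E\big[Z_N\|u_1^N-\bar u_1\|^2\big]\to0 .\tag{3.2}$$

*Proof.* Let $\phi_N(c)=1+\theta\int_0^ce^{\theta(s\wedge N)}ds$. Let $u_1^N$ minimize $\mathbb E\phi_N(\mathcal C_1)$, with minimum $\mu_N$. Since $\phi_N'$ is bounded, differentiation gives the first identity.

The numbers $\mu_N$ increase and are bounded by $\mu=\mathbb Ee^{\theta\mathcal C_1(\bar z)}$. Any weak limit point $u$ of the bounded sequence $u_1^N$ satisfies $\mathbb E\phi_{N'}(\mathcal C_1(u,u_2))\le\lim\mu_N$ for every $N'$. Monotone convergence then gives $\mu_N\to\mu$. Finally, convexity and (2.4) give
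$$\mu-\mu_N\ge\theta\,\mathbb E\big[Z_N(\mathcal C_1(\bar z)-\mathcal C_1(z^N))\big]=\theta\,\mathbb E\big[Z_Nc_1(\bar u_1-u_1^N,0)\big].\qquad∎$$

For $t\ge\tau$, let $\mathbb Q^t$ have density $Z_N^t=Z_N/\mathbb E[Z_N|\mathcal G_t]$. It agrees with $\mathbb P$ on $\mathcal G_t$, and the $\mathbb Q^t$-residual of $z^N$ vanishes on $[t,T]$. Since $\mathcal C_1-\mathcal C_1^t$ is $\mathcal G_t$-measurable, and by (2.4),
$$Z_N^t\le Z_N,\qquad \log Z_N^t\le\theta\,\mathcal C_1^t(z^N),\qquad |u_1^N(t)|^2\le C\,\mathbb E^{\mathbb Q^t}[\mathcal C_1^t(z^N)|\mathcal G_t],\tag{3.3}$$
the last for a.e. $t$.

**Lemma 3.3.** *For each $L$ there are $\theta_L>0$ and $C_L$ with the following property. Suppose $0<\theta\le\theta_L$ and $\|u_2\|+\|u_1\mathbf 1_{[0,\tau]}\|\le K+Lw_T$, for any constant $K\geq0$. Then the minimizer $\bar z$ of Lemma 3.2 exists, and*
$$\|\bar z\|\le C_L(1+K+w_T),\qquad \mathbb E[e^{\theta\mathcal C_1(\bar z)}g(\bar z)(t)|\mathcal G_t]=0\ \text{ on }[\tau,T].$$
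*For fixed $K$ and $L$, the $L^2$ norm of $r(\bar z)$ on $[\tau,T]$ is $O(\theta)$.*

*Proof.* The control that vanishes after $\tau$ has finite cost if $\theta_L$ is small. Let $\alpha_t=\mathbb E^{\mathbb Q^t}[\mathcal C_1^t(z^N)|\mathcal G_t]$. By (2.4) and (3.2), $\alpha_t$ is at most the corresponding conditional cost of using $u_1=0$ after $t$. Use $w_T\le w_t+\bar w_t$, the conditional form of (3.1), and (3.3). This gives
$$\alpha_t\le C_L\big(1+K^2+|x(t)|^2+w_t^2+\theta\alpha_t\big).$$
For small $\theta_L$ the last term is absorbed, so $|u_1^N(t)|\le C_L(1+K+|x(t)|+w_t)$. Gronwall's inequality gives the stated bound for $z^N$, and hence for $\bar z$.

After decreasing $\theta_L$, dominated convergence applies in (3.2). Finally, $r(\bar z)(t)=\mathbb E[(1-e^{\theta\mathcal C_1})g(t)|\mathcal G_t]$, which is $O(\theta)$ by the pathwise bound. ∎

The same proof works if $m$ is enlarged by the Wiener integral of a deterministic square-integrable Hilbert-space-valued function.

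Put $S=B_1R_{11}^{-1}B_1^\top$. We call $\theta\ge0$ *subcritical* if $\theta\Sigma(T)<G_1^{-1}$ and the equation
$$\dot P+A^\top P+PA+Q_1-P(S-\theta\sigma\sigma^\top)P=0,\qquad P(T)=(G_1^{-1}-\theta\Sigma(T))^{-1},\tag{3.4}$$
has a solution on $[0,T]$. All small $\theta$ are subcritical, and $P$ depends continuously on $\theta$. Reading (3.4) as a Lyapunov equation shows that $P>0$.

Let $\Psi$ be the transition matrix of $A-(S-\theta\sigma\sigma^\top)P$, and set
$$\pi_tv=\int_t^T\Psi(s,t)^\top P(s)B_2(s)v(s)\,ds .$$
By Assumption 2, $\pi_t:L^2(t,T)\to\mathbb R^n$ is onto for $t<T$. This is clear if $B_2$ has rank $n$. If $Q_1=0$, it follows from $\Psi(s,t)^\top P(s)=P(t)\Phi(t,s)$.

Consider the feedback
$$u_2=v,\qquad u_1=-R_{11}^{-1}B_1^\top p,\qquad p(t)=P(t)x(t)+\pi_tv .\tag{3.5}$$
The next lemma is the classical computation of [8, 20], in the form we need.

**Lemma 3.4.** *Let $\theta>0$ be subcritical. Let $\varsigma$ be a stopping time and $v$ a $\mathcal G_\varsigma$-measurable element of $L^2(0,T)$. Suppose $z\in\mathcal U$ obeys (3.5) on $[\varsigma,T]$. For $t\ge\varsigma$, the variable $Z(t)=\mathbb E[e^{\theta\mathcal C_1}|\mathcal G_t]$ is finite, and*
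$$dZ=\theta Zp^\top\sigma\,dW,\qquad dp=-(A^\top p+Q_1x)\,dt+P\sigma(dW-\theta\sigma^\top p\,dt),\tag{3.6}$$
$$\mathbb E[e^{\theta\mathcal C_1}\lambda(t)|\mathcal G_t]=Z(t)p(t).\tag{3.7}$$
*Moreover, $\theta^{-1}\log Z(t)$ and $Z(t)^{-1}\mathbb E[e^{\theta\mathcal C_1}\mathcal C_1|\mathcal G_t]$ are at most*
$$\mathcal C_1-\mathcal C_1^t+C(1+|x(t)|^2+\|v\|^2),$$
*where $C$ is uniform for small $\theta$.*

*Proof.* Write $\varphi(t)=\pi_tv$. Define $\chi$ by $\chi(T)=-(2\theta)^{-1}\log\det(I-\theta\Sigma(T)G_1)$ and
$$-\dot\chi=\tfrac12v^\top R_{12}v+\varphi^\top B_2v-\tfrac12\varphi^\top(S-\theta\sigma\sigma^\top)\varphi+\tfrac12\operatorname{Tr}(\sigma^\top P\sigma).$$
Itô's formula shows that $p$ and the process
$$\exp\big\{\theta\big(\mathcal C_1-\mathcal C_1^t+\tfrac12x^\top Px+\varphi^\top x+\chi\big)\big\}$$
satisfy (3.6). Conditionally on $\mathcal G_\varsigma$, the process $p$ is Gaussian. Novikov's criterion on short intervals therefore shows that the exponential is a conditional martingale. Integration over $\xi$ identifies its terminal value with $Z(T)$, and gives (3.7) at $t=T$.

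Under the tilted measure, $W-\theta\int\sigma^\top p\,dt$ is a Brownian motion. So (3.6) gives (3.7) for all $t\ge\varsigma$. Under that measure $x$ still solves a linear equation, which gives the bounds. ∎

Let $\hat z[v]$ be the deterministic pair produced by (3.5) on $[t,T]$ from $x(t)=0$, with the noise set to zero. At $\theta=0$ it equals $(u^t[v],v)$. We claim that
$$\pi_tv\ne0\ \Longrightarrow\ c_1(\hat z[v])>0.\tag{3.8}$$
Indeed, zero cost gives $Q_1x=0$ and $x(T)=0$. Then $p$ solves a homogeneous linear equation with $p(T)=0$, so $\pi_tv=p(t)=0$.

Consequently $k(t)<\infty$ for $t<T$. Also $\kappa^*>0$, since $c_1(u^t[v],v)\le C\|v\|^2\le Cc_2(u^t[v],v)$. The pair $\hat z[v]$ depends continuously on its starting time, so $\{t<T:k(t)<\kappa\}$ is relatively open. In particular,
$$k\ge\kappa\ \text{ on }[\tau(\kappa),T),\qquad \tau(\kappa)>0\iff\kappa>\kappa^*.\tag{3.9}$$

## 4 The leader's problem

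### 4.1 Dictation by rare threats

A single lottery at time $\tau$ will control the follower on all of $[0,\tau]$. Its odds depend on the history, and they determine the tilted measure under which he optimizes. We choose that measure so that the desired control is optimal for him. Approximating a process by one that has an equivalent martingale measure is an idea familiar from the theory of transaction costs [7].

**Proposition 4.1.** *Let $0<\tau<T$.*

*(I) If $\theta_1>0$ is subcritical, then $V(\theta_1,0)\le\mathbb E\,\mathcal C_2(z)$ for every $z\in\mathcal U$ that obeys (3.5) with $v=0$ on $[\tau,T]$.*

*(II) If $\kappa_1>k(\tau)$, then $\limsup V(\theta_1,\theta_2)\le V_\tau$ as $\theta_1\to0$ with $\theta_1\ge\kappa_1\theta_2>0$.*

*Proof.* **Step 1: plans.** A *plan* consists of a bounded $u_2^\circ\in\mathcal U_2$ and a bounded simple adapted $\mathbb R^n$-valued process $a$. On $[0,\tau]$ it prescribes
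$$u_2=u_2^\circ,\qquad u_1=-R_{11}^{-1}B_1^\top p,\qquad dp=(a-A^\top p-Q_1x)\,dt,\quad p(0)=0.\tag{4.1}$$
In case (I), continue after $\tau$ by (3.5) with $v=0$. In case (II), continue with $u_2^\circ$ and the follower's risk-neutral response. Call the resulting pair $z^\infty$.

Absolutely continuous adapted processes starting at zero are dense in $L^2$. Each of them solves the equation in (4.1) for some square-integrable $a$, and the solution depends continuously on $(a,u_2^\circ)$. Since $B_1$ has full column rank, the pairs $z^\infty$ are dense in the class described in (I). In case (II) they are dense in $\mathcal A_\tau$, by (C). It therefore suffices to prove the bounds with $\mathbb E\,\mathcal C_2(z^\infty)$ on the right, for a fixed plan.

Below, $j$, $M_0$ and $\varepsilon$ are auxiliary parameters. Constants $C$ do not depend on them, nor on small $\theta_1,\theta_2$ in case (II). Constants $K$ may depend on $j,\theta_1,\theta_2$. In case (II), the required smallness of $\theta_1$ will not depend on $j$, $M_0$ or $\varepsilon$.

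**Step 2: the beliefs to be induced.** Let $\varsigma=\tau\wedge\inf\{t:w_t\ge j\}$. On $[0,\varsigma]$ use (4.1), with $a\,dt$ replaced by $a\,(dt+j^{-2}dW^1)$, where $W^1$ is the first coordinate of $W$. Since $a$ is simple and bounded, $|x(t)|+|p(t)|\le C(1+w_t)$ there. Continue as follows.

- On $\{\varsigma<\tau\}$, use (3.5). Choose $v$ supported in $[\tau,T]$, of minimal norm subject to $\pi_\varsigma v=p(\varsigma)-P(\varsigma)x(\varsigma)$. Then $p$ is continuous at $\varsigma$, and $\|v\|\le C(1+w_\varsigma)$.
- On $\{\varsigma=\tau\}$, in case (I), use (3.5) with $v=0$.
- On $\{\varsigma=\tau\}$, in case (II), use the following pair $\tilde z$. It equals the controls just constructed on $[0,\varsigma]$ and vanishes on $(\varsigma,\tau]$. After $\tau$ it consists of $u_2^\circ$ and the minimizer of Lemma 3.3.

Call the result $z^0$. We have
$$\|z^0\|\le C(1+w_T).\tag{4.2}$$
By Lemmas 3.3 and 3.4, $\mathbb E[e^{\theta_1\mathcal C_1}g(t)|\mathcal G_t]=0$ for $z^0$ on $[\tau,T]$. Put
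$$Z^0=\mathbb E[e^{\theta_1\mathcal C_1(z^0)}|\mathcal G_\tau],\qquad p^0=(Z^0)^{-1}\mathbb E[e^{\theta_1\mathcal C_1(z^0)}\lambda(\tau)|\mathcal G_\tau].$$
On $\{\varsigma=\tau\}$, the variables $Z^0$, $p^0$, $p(\tau)$ and $x(\tau)$ are bounded. On $\{\varsigma<\tau\}$, we have $p^0=p(\tau)=P(\tau)x(\tau)+\pi_\tau v$. Hence
$$|p(\tau)-P(\tau)x(\tau)|+|p^0-P(\tau)x(\tau)|\le K,\qquad \log Z^0\le K+C\theta_1w_\tau^2.\tag{4.3}$$

Let $\beta=(-j^2,0,\dots,0)^\top$ on $[0,\varsigma]$ and $\beta=\theta_1\sigma^\top p$ on $(\varsigma,\tau]$. Let $\mathcal E$ be the stochastic exponential of $\int\beta^\top dW$. Since $|\beta(t)|\le K(1+w_t)$, $\mathcal E(\tau)$ is a probability density, and Gronwall's inequality gives $\mathbb E[\mathcal E(\tau)w_\tau^2]<\infty$. Under this density, by construction and by (3.6),
$$p(t)+\int_0^t(A^\top p+Q_1x)\,ds\quad\text{is a martingale on }[0,\tau].\tag{4.4}$$

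After $\varsigma$, the processes $\mathcal E$ and $\mathbb E[e^{\theta_1\mathcal C_1(z^0)}|\mathcal G_t]$ solve the same linear equation. At $\varsigma$, both lie between positive constants. So a constant multiple $D$ of $\mathcal E(\tau)$ satisfies
$$2Z^0\le D\le KZ^0.\tag{4.5}$$

**Step 3: the threats.** Choose $v_1,\dots,v_n\in L^2(\tau,T)$ such that the vectors $\pi_\tau v_l$ form a basis, and put $v_{n+l}=-v_l$. Write $c_{i,l}=c_i(\hat z[v_l])$. By (3.8), $c_{1,l}>0$.

In case (II), choose the $v_l$ in the nonempty open set
$$\{v:c_2(u^\tau[v],v)<\kappa_1c_1(u^\tau[v],v)\}.$$
This is possible because $\pi_\tau$ at $\theta_1=0$ is an open map. By continuity in $\theta_1$, the basis property persists for small $\theta_1$. Moreover, for some $\delta_0>0$ and all small $\theta_1$,
$$(1+\delta_0)c_{2,l}/\kappa_1\le(1-\delta_0)c_{1,l}-\delta_0.\tag{4.6}$$

Let $M=M_0+Lw_\tau$, with $L$ to be chosen. For $1\le l\le2n$, let $z^l$ equal $z^0$ on $[0,\tau]$ and follow (3.5) with $v=Mv_l$ afterwards. Define $Z^l$ and $p^l$ as for $l=0$. Then
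$$p^l=P(\tau)x(\tau)+M\pi_\tau v_l .$$
By linearity, $\|z^l-M\hat z[v_l]\|\le C(1+w_T)$. Hence
$$\big|\mathcal C_i(z^l)^{1/2}-Mc_{i,l}^{1/2}\big|\le C(1+w_\tau+\bar w_\tau),\tag{4.7}$$
with $C$ independent of $L$.

For $0\le l\le2n$, put $\Upsilon^l=1+\mathbb E[\mathcal C_2(z^l)|\mathcal G_\tau]$ in case (I), and $\Upsilon^l=\mathbb E[e^{\theta_2\mathcal C_2(z^l)}|\mathcal G_\tau]$ in case (II). For $l\ge1$ in case (II), Jensen's inequality and (4.7) give
$$
\begin{aligned}
\log Z^l&\ge\theta_1\big[(1-\delta_0)c_{1,l}M^2-C(1+w_\tau^2)\big],\\
\log\Upsilon^l&\le\theta_2\big[(1+\delta_0)c_{2,l}M^2+C(1+w_\tau^2)\big].
\end{aligned}
$$
Combining these with (4.3), (4.5) and (4.6), we get
$$\log(D\Upsilon^l/Z^l)\le K+\theta_1(Cw_\tau^2-\delta_0M^2).$$
The same bound holds in case (I), for a suitable $\delta_0>0$, because there $\Upsilon^l\le C(1+M^2+w_\tau^2)$. Choose $L^2=C/\delta_0$. Then
$$\sum_{l\ge1}D\Upsilon^l/Z^l\le\delta:=Ke^{-\theta_1\delta_0M_0^2},\tag{4.8}$$
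and $\delta\to0$ as $M_0\to\infty$.

**Step 4: the odds.** For large $M_0$ we construct $\mathcal G_\tau$-measurable weights $f_0,\dots,f_{2n}\ge0$ with
$$\sum_lf_l=1,\qquad\sum_lf_lZ^l=D,\qquad\sum_lf_lZ^lp^l=Dp(\tau),\qquad\sum_{l\ge1}f_l\Upsilon^l\le\delta.\tag{4.9}$$
For $s\in[0,1]$, put $b_0(s)=sZ^0/D\le\frac12$ and expand
$$p(\tau)-P(\tau)x(\tau)-b_0(s)\big(p^0-P(\tau)x(\tau)\big)=\sum_{l=1}^ne_l(s)\,\pi_\tau v_l .$$
The coefficients $e_l$ are bounded, by (4.3). For $1\le l\le n$, set
$$b_l=\frac{1-b_0}{2n}+\frac{e_l}{2M},\qquad b_{n+l}=\frac{1-b_0}{2n}-\frac{e_l}{2M}.$$
For large $M_0$ these lie in $[0,1]$. They satisfy $\sum_{l\ge0}b_l=1$ and $\sum_{l\ge0}b_lp^l=p(\tau)$.

The affine function $s+\sum_{l\ge1}b_l(s)D/Z^l$ is at most $\delta<1$ at $s=0$, and at least $1$ at $s=1$. Let $f_0$ be the point where it equals $1$, and put $f_l=b_l(f_0)D/Z^l$. This proves (4.9).

Write $\Theta^l=e^{\theta_1\mathcal C_1(z^l)}$. Lemma 3.4 and (4.9), together with (4.2) for $z^0$ in case (II), give
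$$\sum_l\mathbb E\big[f_l\Theta^l(1+\mathcal C_1(z^l))\big]\le K'\,\mathbb E[D(1+w_\tau^2)]<\infty,\tag{4.10}$$
where $K'$ may also depend on $M_0$. For $t\le\tau$, (4.9) gives
$$\sum_lf_l\,\mathbb E[\Theta^l\lambda(z^l)(t)|\mathcal G_\tau]=D\Big(\Phi(\tau,t)^\top p(\tau)+\int_t^\tau\Phi(s,t)^\top Q_1x\,ds\Big).$$
By (4.4), the conditional expectation of the right side given $\mathcal G_t$ is $\mathbb E[D|\mathcal G_t]\,p(t)$. Since $R_{11}u_1=-B_1^\top p$, we obtain
$$\sum_l\mathbb E[f_l\Theta^lg(z^l)(t)|\mathcal G_t]=0,\qquad t\le\tau.\tag{4.11}$$
This is the follower's first-order condition when branch $l$ is drawn at time $\tau$ with probability $f_l$.

**Step 5: realizing the lottery inside $\mathbb G$.** Let $t_0=\tau-\varepsilon$. Apply Lemma A.1 on $[t_0,\tau]$ to the vectors
$$F^l=\Big(\Upsilon^l,\ \mathbb E\Big[\Theta^l\Big(1,\ \lambda(z^l)(t_0),\ \mathcal C_1(z^l),\ \int_{t_0}^\tau|g(z^l)|^2dt\Big)\Big|\mathcal G_\tau\Big]\Big).$$
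The required integrability follows from (4.9) and (4.10). We obtain a $\mathcal G_\tau$-measurable partition $(E_l)$.

The pair $z=(u_1,u_2)=\sum_l\mathbf 1_{E_l}z^l$ is adapted, because the branches agree up to $\tau$. It satisfies $\|z\|\le K'+Cw_T$ uniformly in $\varepsilon$, and it meets the hypothesis of Lemma 3.1. In particular, $u_2$ is admissible.

The tilted residual $\rho$ of $z$ vanishes after $\tau$, branch by branch. For $t\le t_0$, the variable $g(t)$ is affine in $\lambda(t_0)$, with $\mathcal G_{t_0}$-measurable coefficients common to all branches. So Lemma A.1 and (4.11) show that $\rho$ also vanishes on $[0,t_0]$. On the remaining interval,
$$\mathbb E\Big[e^{\theta_1\mathcal C_1(z)}\int_{t_0}^\tau|\rho|^2dt\Big]\le\sum_l\mathbb E\Big[f_l\Theta^l\int_{t_0}^\tau|g(z^l)|^2dt\Big],$$
and the right side tends to zero as $\varepsilon\to0$. Lemma 3.1 gives $\mathbb E\|\bar u_1[u_2]-u_1\|^2\to0$.

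In case (I), replacing $u_1$ by $\bar u_1[u_2]$ therefore changes $\mathbb E\,\mathcal C_2$ by $o(1)$. In case (II), Lemma 3.3 with $\tau=0$ gives $\|\bar u_1[u_2]\|\le K'+Cw_T$. The change in $e^{\theta_2\mathcal C_2}$ is then at most
$$K'\,\|\bar u_1[u_2]-u_1\|\,(1+\bar w)\,e^{C\theta_2\bar w^2},$$
whose expectation tends to zero when $\theta_2$ is small.

Finally, $\mathbb E\sum_l\mathbf 1_{E_l}\Upsilon^l\le\mathbb E\Upsilon^0+\delta$. Letting $\varepsilon\to0$ and then $M_0\to\infty$, we conclude that
$$V(\theta_1,\theta_2)\le J_2(z^0).$$

**Step 6: the limit.** In case (I), $z^0\to z^\infty$ as $j\to\infty$, almost surely and, by (4.2), in $L^2$. This proves (I).

In case (II), Lemma 3.3 and (C) give $\tilde z\to z^\infty$ in $L^2$ as $j\to\infty$ and $\theta_1\to0$. The same holds for $z^0$, by (4.2) and $\mathbb P(\varsigma<\tau)\to0$. The bound (4.2) also gives $J_2(z^0)=\mathbb E\,\mathcal C_2(z^0)+O(\theta_2)$. This proves (II). ∎

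### 4.2 When threats are too expensive

The definition of $k$ involves only deterministic surprises. The next lemma extends it to random ones, under any equivalent measure.

**Lemma 4.1.** *Suppose $k\ge\kappa'$ on $[t,T)$, and let $\mathbb Q\sim\mathbb P$. Let $v$ be adapted, supported in $[t,T]$ and square-integrable under $\mathbb Q$. Let $u$ minimize $\mathbb E^{\mathbb Q}c_1(\cdot,v)$ among such processes. Then*
$$\mathbb E^{\mathbb Q}c_2(u,v)\ge\kappa'\,\mathbb E^{\mathbb Q}c_1(u,v).$$

*Proof.* Take a partition $t=t_0<\dots<t_q=T$. First restrict both controls to be $\mathcal G_{t_i}$-measurable on $[t_i,t_{i+1})$. This space is the orthogonal sum of the spaces $\mathcal K_i\otimes L^2(t_i,T)$, where
$$\mathcal K_0=L^2(\mathcal G_{t_0},\mathbb Q),\qquad \mathcal K_i=L^2(\mathcal G_{t_i},\mathbb Q)\ominus L^2(\mathcal G_{t_{i-1}},\mathbb Q).$$
Expand the controls in orthonormal bases of the $\mathcal K_i$. Since $c_1$ and $c_2$ are deterministic quadratic forms, their expectations become sums over the coefficients. The minimizer responds to a coefficient $v'\in L^2(t_i,T)$ by $u^{t_i}[v']$. So the inequality holds term by term.

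As the partitions are refined, these subspaces have dense union. The restricted minimizers then converge to $u$ by Céa's lemma. ∎

**Proposition 4.2.** *Suppose $\tau<T$, $k\ge\kappa'$ on $[\tau,T)$, and $\kappa_0<\kappa'$. Let $0<\theta_1\le\kappa_0\theta_2$, with $\theta_2$ small. Let $\bar z=(\bar u_1[u_2],u_2)$ satisfy $J_2(\bar z)\le V_0+1$. Take $z^N$ from Lemma 3.2, applied on the whole interval $[0,T]$. Then, for all large $N$,*
$$\mathbb E^{\mathbb Q^\tau}\mathcal C_1^\tau(z^N)+\mathbb E\,\mathcal C_1^\tau(z^N)\le C.\tag{4.12}$$
*Moreover, for every bounded adapted $\zeta$ supported in $[\tau,T]$,*
$$\mathbb E\int_\tau^T|r(\bar z)|^2dt\le C,\qquad|\mathbb E\langle\zeta,r(\bar z)\rangle|\le C\sqrt{\theta_1}\,\|\zeta\|_\infty .\tag{4.13}$$
*The constant $C$ does not depend on $u_2,\theta_1,\theta_2$.*

*Proof.* For $t\ge\tau$, let $\alpha_i(t)=\mathbb E^{\mathbb Q^t}\mathcal C_i^t(z^N)$, and let $x$ be the state under $z^N$. By (3.3), $\mathcal H(\mathbb Q^t)\le\theta_1\alpha_1(t)$.

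Let $u'$ be the minimizer of Lemma 4.1 for $\mathbb Q=\mathbb Q^t$ and $v=u_2\mathbf 1_{[t,T]}$. The $\mathbb Q^t$-residual of $z^N$ vanishes on $[t,T]$. So $u_1^N\mathbf 1_{[t,T]}-u'$ is the response to $x(t)$ and the future noise alone. By (C) and (3.1), its squared $L^2(\mathbb Q^t)$ norm is at most
$$C\,\mathbb E^{\mathbb Q^t}\big(|x(t)|^2+\bar w_t^2\big)\le C\big(1+\mathbb E|x(t)|^2+\theta_1\alpha_1(t)\big).$$
Fix $\kappa_0<\kappa_2<\kappa_3<\kappa'$. Lemma 4.1 and the triangle inequality give
$$\alpha_2(t)\ge\kappa_3\alpha_1(t)-C\big(1+\mathbb E|x(t)|^2+\theta_1\alpha_1(t)\big).$$
On the other hand, (3.1) gives
$$\mathbb E^{\mathbb Q^t}\mathcal C_2(\bar z)\le J_2(\bar z)+\theta_2^{-1}\mathcal H(\mathbb Q^t)\le V_0+1+\kappa_0\alpha_1(t).$$
By (3.2) and (3.3), $\mathbb E^{\mathbb Q^t}\|z^N-\bar z\|^2\to0$ uniformly in $t$. Hence $\alpha_2(t)\le C+\kappa_2\alpha_1(t)$ for large $N$. Comparing the two bounds and using (3.3), we find for small $\theta_1$ that
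$$\alpha_1(t)\le C(1+\mathbb E|x(t)|^2),\qquad\mathbb E|u_1^N(t)|^2\le C(1+\mathbb E|x(t)|^2).$$

Since $G_2>0$, the bound on $J_2$ controls $\mathbb E|x(T)|^2+\mathbb E\|u_2\|^2$. Apply Gronwall's inequality to (2.3), backwards from $T$. This bounds $\mathbb E|x(t)|^2$ on $[\tau,T]$, and (4.12) follows.

Next, $\mathbb E[Z_N^\tau\langle\zeta,g(z^N)\rangle]=0$. Also $\mathbb E\big(\sqrt{Z_N^\tau}-1\big)^2\le\mathcal H(\mathbb Q^\tau)\le C\theta_1$. By (2.4), the Cauchy–Schwarz inequality and (4.12),
$$|\mathbb E\langle\zeta,g(z^N)\rangle|\le C\|\zeta\|_\infty\,\mathbb E\big[|Z_N^\tau-1|\,\mathcal C_1^\tau(z^N)^{1/2}\big]\le C\sqrt{\theta_1}\,\|\zeta\|_\infty .$$
Letting $N\to\infty$ gives (4.13). ∎

### 4.3 The leader's value

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. For every subcritical $\theta_1>0$,*
$$V(\theta_1,0)=V_T.$$

*Proof.* Take any $z\in\mathcal U$, and replace it on $[\tau,T]$ by (3.5) with $v=0$. The modified pair tends to $z$ in $L^2$ as $\tau\uparrow T$. So Proposition 4.1(I) gives $V(\theta_1,0)\le\mathbb E\,\mathcal C_2(z)$. The reverse inequality was noted in Section 2. ∎

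Put $\Lambda(\kappa)=V_{\tau(\kappa)}$ for $\kappa\in[0,\infty]$, with the convention $\Lambda(\infty+)=\Lambda(\infty)=V_T$. This function is nonincreasing.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold. If $\theta_1,\theta_2>0$ tend to zero and $\theta_1/\theta_2\to\kappa\in[0,\infty]$, then*
$$\Lambda(\kappa+)\le\liminf V(\theta_1,\theta_2)\le\limsup V(\theta_1,\theta_2)\le\Lambda(\kappa).$$
*In particular, $V(\theta_1,\theta_2)\to V_{\tau(\kappa)}$ for all but countably many $\kappa$. The limit is $V_0$ for every $\kappa<\kappa^*$, and it is $V_T$ for $\kappa=\infty$.*

*Proof.* For a bounded $u_2$, Lemma 3.3 and (C) show that $\bar u_1[u_2]$ tends to the risk-neutral response. The pathwise bound in that lemma gives convergence of $J_2$. Hence $\limsup V\le V_0$, which is the upper bound when $\kappa\le\kappa^*$.

If $\kappa>\kappa^*$, there are times $\tau>0$ with $k(\tau)<\kappa$ that increase to $\tau(\kappa)$. Proposition 4.1(II) and the left-continuity of $V_\tau$ give the upper bound.

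For the lower bound we may assume $\kappa<\infty$. Fix $\kappa'>\kappa$ and put $\tau=\tau(\kappa')$. We may also assume $\tau<T$. Take pairs $z_i=(\bar u_1[u_{2,i}],u_{2,i})$ along a sequence of parameters such that $J_2(z_i)\to\liminf V$.

By (3.9) and (4.13), the residuals $r(z_i)$ tend weakly to zero in $L^2$ on $[\tau,T]$. By Mazur's lemma, there are convex combinations of the tails of $(z_i)$ whose residuals tend strongly to zero there. By (C), these combinations lie within $o(1)$ of $\mathcal A_\tau$. The functional $\mathbb E\,\mathcal C_2$ is convex, its square root is Lipschitz, and it is at most $J_2$. Therefore $V_\tau\le\liminf V$. Now let $\kappa'\downarrow\kappa$. ∎

### 4.4 The mean-variance expansion

The risk-neutral problem has a unique solution $z^*=(u_1^*,u_2^*)\in\mathcal A_0$, since it is uniformly convex in $u_2$. By the Lax–Milgram lemma there is a unique $\eta\in\mathcal U_1$ such that, with
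$$\ell(z)=\langle\eta,g(z)\rangle,$$
the functional $\mathbb E[\mathcal C_2+\ell]$ is stationary at $z^*$ with respect to $u_1$. It is also stationary along $\mathcal A_0$, on which $\mathbb E\ell=0$. These directions span $\mathcal U$, so
$$\mathbb E[\mathcal C_2(z)+\ell(z)]=V_0+\mathbb E\,c_2(z-z^*),\qquad z\in\mathcal U.\tag{4.14}$$

Let $\mathcal L$ be the closed span of the constants, the coordinates of $\xi$, and the Wiener integrals with respect to $W$. Orthogonal projection onto $\mathcal L$ commutes with each $\mathbb E[\cdot|\mathcal G_t]$ and with the state equation. It preserves each $\mathcal A_\tau$ and does not increase $\mathbb E\,\mathcal C_2$. By uniqueness, $z^*$ and $\eta$ take values in $\mathcal L$, so they are Gaussian. Stars below denote evaluation at $z^*$.

**Theorem 4.3.** *Let Assumptions 1 and 2 hold, and let $\kappa_0<\kappa^*$. As $\theta_2\to0$, uniformly for $0<\theta_1\le\kappa_0\theta_2$,*
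$$V(\theta_1,\theta_2)=V_0+\frac{\theta_2}2\operatorname{Var}(\mathcal C_2^*)+\theta_1\operatorname{Cov}(\mathcal C_1^*,\ell^*)+o(\theta_2).\tag{4.15}$$
*The control $u_2^*$ is optimal up to $o(\theta_2)$.*

The two corrections are those obtained formally by replacing each $J_i$ with $\mathbb E\,\mathcal C_i+\frac{\theta_i}2\operatorname{Var}\mathcal C_i$.

*Proof.* For a pair $z=(\bar u_1[u_2],u_2)$, write $Z=e^{\theta_1\mathcal C_1(z)}$ and $\Delta=z-z^*$. Note that $\mathbb E\ell^*=0$.

*Upper bound.* Take $u_2=u_2^*$. Enlarge $m$ by the $L^2(0,T)$-valued martingale $\mathbb E[u_2^*|\mathcal G_t]-\mathbb Eu_2^*$, so that Lemma 3.3 applies. It gives $\|z\|\le C(1+w_T)$ and $\mathbb E[Z\ell(z)]=0$. With (C), it also gives $\mathbb E\|\Delta\|^2=O(\theta_1^2)$. By (4.14),
$$\mathbb E\,\mathcal C_2(z)=V_0+\mathbb E[(Z-1)\ell(z)]+O(\theta_1^2)=V_0+\theta_1\mathbb E[\mathcal C_1^*\ell^*]+o(\theta_1).$$
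The pathwise bound also justifies $J_2(z)=\mathbb E\,\mathcal C_2(z)+\frac{\theta_2}2\operatorname{Var}\mathcal C_2(z)+O(\theta_2^2)$. So $J_2(z)$ equals the right side of (4.15).

*Lower bound.* It suffices to consider pairs with $J_2(z)\le V_0+C\theta_2$. Apply (4.12) with $\tau=0$. Since relative entropy is nonnegative,
$$\log\mathbb EZ_N\le\theta_1\mathbb E^{\mathbb Q^0}\mathcal C_1(z^N)\le C\theta_1 .$$
Thus $\mathbb E[Z_N\mathcal C_1(z^N)]\le C$, and by (2.4) the variables $Z_N\|g(z^N)\|$ are uniformly integrable. Let $N\to\infty$ and put $d\mathbb Q=Z\,d\mathbb P/\mathbb EZ$. Then the $\mathbb Q$-residual of $z$ vanishes, and
$$\mathbb EZ\le1+C\theta_1,\qquad\mathbb E^{\mathbb Q}\mathcal C_1\le C,\qquad\mathcal H(\mathbb Q)\le C\theta_1 .$$

Let $\gamma=1+\|z^*\|+\|\eta\|+\bar w$, which has Gaussian tails. By (3.1), $\mathbb E^{\mathbb Q}(\gamma^2+\mathcal C_2)\le C$. It follows that $\mathbb E[Z\ell(z)]=0$ and that $\mathcal M:=\mathbb E[Z\|\Delta\|^2]\le C$.

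Suppose $|F|\le C\gamma(\gamma+\|\Delta\|)$, as is the case for $F=\ell(z)$. Split the expectation according to whether $\|\Delta\|\le R\gamma$, where $R\ge1$. For $\theta_1$ small depending on $R$,
$$\mathbb E[(Z-1)|F|]\le C_R\theta_1+C\mathcal M/R.\tag{4.16}$$
The second term bounds the contribution of $\{\|\Delta\|>R\gamma\}$.

We show that $\mathcal M=O(\theta_2)$. Put $\kappa=\theta_1/\theta_2$. We have
$$\mathcal H(\mathbb Q)=\theta_1(\mathbb E^{\mathbb Q}\mathcal C_1-J_1)\le\theta_1(\mathbb E^{\mathbb Q}\mathcal C_1-\mathbb E\,\mathcal C_1).$$
So (3.1) gives $\mathbb E^{\mathbb Q}[\mathcal C_2-\kappa\mathcal C_1]\le J_2-\kappa\,\mathbb E\,\mathcal C_1$. Expand around $z^*$:
$$\mathcal C_2-\kappa\mathcal C_1=F+(c_2-\kappa c_1)(\Delta),$$
where $F$ is affine in $\Delta$ and is covered by (4.16). Using (4.14) and then (4.16),
$$
\begin{aligned}
\mathbb E^{\mathbb Q}(c_2-\kappa c_1)(\Delta)&\le J_2-V_0-\mathbb E[(Z-1)\ell(z)]+\mathbb EF-\mathbb E^{\mathbb Q}F\\
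&\le C_R\theta_2+C\mathcal M/R .
\end{aligned}\tag{4.17}
$$

Let $\rho^*$ be the $\mathbb Q$-residual of $z^*$. By (C), the first component of $\Delta$ differs from the minimizer of Lemma 4.1 for $v=u_2-u_2^*$ by at most $C(\mathbb E^{\mathbb Q}\|\rho^*\|^2)^{1/2}$ in $L^2(\mathbb Q)$. Since $\kappa\le\kappa_0<\kappa^*$, Lemma 4.1 gives a constant $c>0$ such that
$$\mathbb E^{\mathbb Q}(c_2-\kappa c_1)(\Delta)\ge c\,\mathbb E^{\mathbb Q}\|\Delta\|^2-C\,\mathbb E^{\mathbb Q}\|\rho^*\|^2 .$$
The vector $g^*(t)=B_1^\top(\lambda^*(t)-\mathbb E[\lambda^*(t)|\mathcal G_t])$ is centered Gaussian, is independent of $\mathcal G_t$, and has uniformly bounded covariance. Apply the conditional form of (3.1) to linear functions of it. This gives $\mathbb E^{\mathbb Q}|\rho^*(t)|^2\le C\mathcal H(\mathbb Q)\le C\theta_1$. Taking $R$ large in (4.17) now yields $\mathcal M\le C\theta_2$.

In particular, $\Delta\to0$ in $L^2$. Use dominated convergence on $\{\|\Delta\|\le R\gamma\}$ and the bound $C\theta_2/R$ on its complement, and then let $R\to\infty$. This gives
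$$\mathbb E[(Z-1)\ell(z)]=\theta_1\mathbb E[\mathcal C_1^*\ell^*]+o(\theta_2).$$
By (4.14) and Fatou's lemma,
$$\frac{e^{\theta_2J_2}-1}{\theta_2}\ge\mathbb E\,\mathcal C_2+\frac{\theta_2}2\mathbb E\,\mathcal C_2^2\ge V_0+\theta_1\mathbb E[\mathcal C_1^*\ell^*]+\frac{\theta_2}2\mathbb E(\mathcal C_2^*)^2-o(\theta_2).$$
The left side is at most $J_2+\frac{\theta_2}2V_0^2+O(\theta_2^2)$. This proves (4.15). ∎

Call $u_2$ *affine* if it takes values in $\mathcal L$. This class contains every strategy produced by linear filters with deterministic gains. Let $V^{\rm aff}$ be the leader's value over admissible affine controls.

**Proposition 4.3.** *As $\theta_1,\theta_2\downarrow0$, in any ratio, $V^{\rm aff}(\theta_1,\theta_2)\to V_0$. If $\kappa>\kappa^*$ and $\eta$ does not vanish identically on $[0,\tau(\kappa)]$, then $\Lambda(\kappa)<V_0$. In that case, along $\theta_1/\theta_2\to\kappa$, the expansion (4.15) fails at order zero and*
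$$\liminf(V^{\rm aff}-V)\ge V_0-\Lambda(\kappa)>0 .$$

*Proof.* The control $u_2^*$ gives $\limsup V^{\rm aff}\le V_0$, as in the preceding proof.

Conversely, let $u_2$ be affine with $J_2\le V_0+1$, and let $u_1'$ be the risk-neutral response. Then $\mathcal C_1(u_1',u_2)$ is the squared norm of a Gaussian vector with bounded second moment. Hence
$$\mathbb E\,\mathcal C_1(\bar u_1[u_2],u_2)\le J_1(u_1',u_2)\le\mathbb E\,\mathcal C_1(u_1',u_2)+C\theta_1 .$$
By (2.4), $\mathbb E\|\bar u_1[u_2]-u_1'\|^2\le C\theta_1$. So $J_2\ge V_0-C\sqrt{\theta_1}$.

For the second assertion, put $\tau=\tau(\kappa)$. By the Lax–Milgram lemma, choose $h$ with $r(z^*+(h,0))=\eta\mathbf 1_{[0,\tau]}$. The pair $z^*+s(h,0)$ lies in $\mathcal A_\tau$. By (4.14), its cost is $V_0-s\,\mathbb E\int_0^\tau|\eta|^2dt+O(s^2)$. So $V_\tau<V_0$, and Theorem 4.2 completes the proof. ∎

### 4.5 Terminal costs

The exponential costs in [14, Remark 2.1] correspond to $Q_i=0$, $R_{12}=R_{21}=0$ and $G_i=I$. For this case put
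$$S_i(t)=\int_t^T\Phi(T,s)B_iR_{ii}^{-1}B_i^\top\Phi(T,s)^\top ds,\qquad\Gamma=I+S_1,$$
$$\Pi(t)=\Phi(T,t)^\top\big(S_2(t)+\Gamma(t)^2\big)^{-1}\Phi(T,t).$$

**Corollary 4.1.** *For these costs, suppose in addition that $(A,B_1)$ is controllable on every subinterval. Then*
$$k(t)=\lambda_{\min}\big(\Gamma^{1/2}S_2^{-1}\Gamma^{1/2}+\Gamma^{-1}\big)(t),$$
$$V_\tau=\tfrac12\mathbf 1_{\{\tau=0\}}\,x_0^\top\Pi(0)x_0+\tfrac12\int_\tau^T\operatorname{Tr}(\sigma^\top\Pi\sigma)\,dt+\tfrac12\operatorname{Tr}\Sigma(T).$$
*If $\theta_2=0$ and $\theta_1>0$ is subcritical, the value is $\frac12\operatorname{Tr}\Sigma(T)$. In that case no Stackelberg equilibrium exists unless $x_0=0$ and $\sigma=0$ a.e.*

*Proof.* Consider the deterministic game starting at time $t$, and let $y=\Phi(T,t)x(t)$. The leader can displace the terminal state by $U$ at the least cost $\frac12U^\top S_2^{-1}U$. The follower's response gives $x(T)=\Gamma^{-1}(y+U)$. The two costs are then
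$$\tfrac12(y+U)^\top\Gamma^{-1}(y+U)\qquad\text{and}\qquad\tfrac12U^\top S_2^{-1}U+\tfrac12(y+U)^\top\Gamma^{-2}(y+U).$$
Taking $y=0$ gives $k(t)$. Minimizing the second cost over $U$ gives $\frac12x(t)^\top\Pi(t)x(t)$.

After projection onto $\mathcal L$, the problem defining $V_\tau$ splits into one deterministic problem for $x_0$ and one for each shock $\sigma(s)\,dW(s)$. Shocks after $\tau$ contribute the stated integral. If $\tau>0$, the dictated control can steer $x_0$ and all shocks before $\tau-\varepsilon$ to zero, at no cost to the leader. Letting $\varepsilon\to0$ gives the formula.

The value at $\theta_2=0$ follows from Theorem 4.1. To attain it requires $u_2=0$ and $x(T)=0$ almost surely. By Lemmas 3.1 and 3.4, the response to $u_2=0$ is the bounded linear feedback (3.5). Under this feedback, $x(T)=0$ almost surely only in the excluded case. ∎

For example, take $n=1$, $A=\sigma_2=0$ and $B_i=R_{ii}=\sigma_1=T=1$. With $s=1-t$,
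$$k=1+\frac1s+\frac1{1+s},\qquad\kappa^*=\frac52 .$$
The limit of the leader's value is
$$
\frac{x_0^2}{10}+\frac12\int_0^1\frac{ds}{s^2+3s+1}\quad\text{if }\kappa<\tfrac52,\qquad\qquad
\frac12\int_0^{s_\kappa}\frac{ds}{s^2+3s+1}\quad\text{if }\kappa>\tfrac52,
$$
where $s_\kappa\in(0,1)$ solves $1/s+1/(1+s)=\kappa-1$. At the threshold it drops by $x_0^2/10$. If instead $B_2=2$ and $T=3$, then $\kappa^*=7/12$. So the mean-variance approximation can fail even when the players are equally risk-averse.

## 5 Concluding remarks

Under a common observation and Assumptions 1 and 2, the ratio of the two risk aversions governs the small-risk behavior of the game. Below $\kappa^*$ the value has the expected mean-variance expansion. Above $\kappa^*$ the leader can effectively dictate the follower's control until $\tau(\kappa)$. A risk-neutral leader obtains the team value at every positive subcritical $\theta_1$.

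The construction relies on full commitment and on controls without a common bound. We have not computed the value for a fixed $\theta_2>0$, and at the jumps of $\Lambda$ we have only the two bounds of Theorem 4.2. We have also not treated the asymmetric observations of [14]. There the leader may be unable to condition the odds of her threats on everything the follower knows.

## Appendix: Purification of a lottery

The following is a form of the conditional Lyapunov theorem of Dynkin and Evstigneev [6]. For completeness we give a proof by the extreme point method of Lindenstrauss [11].

**Lemma A.1.** *Let $s<t$. Let $f_l\ge0$ be finitely many $\mathcal G_t$-measurable weights with sum one. Let $F^l$ be $\mathcal G_t$-measurable $\mathbb R^q$-valued variables with $\mathbb E\sum_lf_l|F^l|<\infty$. Then there is a $\mathcal G_t$-measurable partition $(E_l)$ such that $\sum_l\mathbf 1_{E_l}F^l$ is integrable and*
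$$\mathbb E\Big[\sum_l\mathbf 1_{E_l}F^l\Big|\mathcal G_s\Big]=\mathbb E\Big[\sum_lf_lF^l\Big|\mathcal G_s\Big].$$

*Proof.* Add $|F^l|$ as a further coordinate. Split $\Omega$ into countably many $\mathcal G_t$-measurable sets on which all the $F^l$ are bounded. Treating these sets separately reduces the lemma to bounded $F^l$.

The weight vectors with the required conditional expectation form a nonempty, convex, weak-star compact set. Let $(f_l')$ be an extreme point. If it is not a vector of indicators, there are $l\ne l'$, a number $\varepsilon>0$ and a non-null set $B\in\mathcal G_t$ on which $f'_l,f'_{l'}>\varepsilon$.

The increment $W^1(t)-W^1(s)$ is atomless and independent of $\mathcal G_s$. So $B$ can be split into sets $B_0,\dots,B_q\in\mathcal G_t$ of equal conditional probability given $\mathcal G_s$. The $q+1$ vectors $\mathbb E[\mathbf 1_{B_i}(F^l-F^{l'})|\mathcal G_s]\in\mathbb R^q$ satisfy a linear relation with a $\mathcal G_s$-measurable unit coefficient vector $(a_i)$. The function $h=\varepsilon\sum_ia_i\mathbf 1_{B_i}$ is nonzero. Adding $\pm h$ to $f'_l$ and $\mp h$ to $f'_{l'}$ preserves all the constraints, which contradicts extremality. ∎

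The standard facts on stochastic exponentials and relative entropy used above can be found in [9] and [5].
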